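# A REMARK ON THE COHERENCE OF THE CONDITIONAL VALUE-AT-RISK

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a short proof of Pflug's theorem on the properties of the conditional value-at-risk (CVaR), which include coherence. The level is any $\alpha\in(0,1)$ and the costs have integrable positive parts. Five of the six properties are special cases of one inequality for the maximum of two numbers. The sixth, a reflection formula for integrable costs, comes from one identity for the maximum and needs no density. This proof uses no minimizer, quantile or conditional expectation. The minimizers and the usual tail formulas are obtained separately from one further estimate.

**Keywords:** Conditional Value-at-Risk, Expected shortfall, Coherence, Stochastic dominance

## Introduction

Throughout, $0<\alpha<1$. Costs are real random variables $Y$ on an arbitrary probability space with $\mathbb E[Y]^+<\infty$. We write $y\vee a=\max(y,a)$ and $[y]^+=y\vee0$. For a cost with distribution function $F$, the quantile function is $q(v)=\min\{u:F(u)\ge v\}$, $0<v<1$, and the *value-at-risk* is $\mathrm{VaR}_\alpha(Y)=q(\alpha)$.

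Building on Rockafellar and Uryasev (2000), Pflug (2000) defines the *conditional value-at-risk* by

$$\mathrm{CVaR}_\alpha(Y)=\inf_{a\in\mathbb R}\Big\{a+\frac1{1-\alpha}\,\mathbb E[Y-a]^+\Big\}.\tag{1.1}$$

Our integrability assumption excludes only the case in which this objective is $+\infty$ for every $a$. Since $[y-a]^+=(y\vee a)-a$, the definition can be rewritten as

$$(1-\alpha)\,\mathrm{CVaR}_\alpha(Y)=\inf_{a\in\mathbb R}G_\alpha(Y,a),\qquad G_\alpha(Y,a):=\mathbb E(Y\vee a)-\alpha a.\tag{1.2}$$

The function $a\mapsto\mathbb E(Y\vee a)$ is the *superexpectation* of Rockafellar and Royset (2014). They, and earlier Ogryczak and Ruszczyński (2002), relate such functions to integrated quantiles by convex conjugacy. We use no conjugacy theory, only the fact that $y\vee a$ treats the cost and the threshold alike.

The main result of Pflug (2000) is his Proposition 2, which we prove in section 1 directly from (1.2). We first deal with his Proposition 1, which connects (1.1) with the tail of the distribution.

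**Proposition 1.** For every cost $Y$,

$$\mathrm{CVaR}_\alpha(Y)=\frac1{1-\alpha}\int_\alpha^1q(v)\,dv,\tag{1.3}$$

and this value is finite. A number $a$ attains the infimum in (1.1) if and only if $F(a-)\le\alpha\le F(a)$. In particular, $\mathrm{VaR}_\alpha(Y)$ attains it.

**Proof.** We have $q(v)\le u$ exactly when $v\le F(u)$. Hence $q$, as a random variable on $(0,1)$ with Lebesgue measure, has the law of $Y$. Bounding $q\vee a$ from below by $a$ on $(0,\alpha)$ and by $q$ on $(\alpha,1)$ gives

$$G_\alpha(Y,a)=\int_0^1\big(q(v)\vee a\big)\,dv-\alpha a\ \ge\ \int_\alpha^1q(v)\,dv.$$

The last integral is finite, because $q(\alpha)\le q\le[q]^+$ on $(\alpha,1)$.

Equality holds if and only if $q\le a$ a.e. on $(0,\alpha)$ and $q\ge a$ a.e. on $(\alpha,1)$. As $q$ is nondecreasing, this is true for $a=q(\alpha)$, which proves (1.3). The sets $\{q\le a\}$ and $\{q<a\}$ are initial intervals of $(0,1)$ with lengths $F(a)$ and $F(a-)$. So the two conditions for equality say that $F(a)\ge\alpha$ and $F(a-)\le\alpha$. □

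If $F(b)=\alpha$, then $b$ is a minimizer and $\mathbb E(Y\vee b)=\alpha b+\mathbb E(Y\mathbb 1_{\{Y>b\}})$. Therefore

$$\mathrm{CVaR}_\alpha(Y)=\frac1{1-\alpha}\int_{(b,\infty)}u\,dF(u)=\mathbb E(Y\mid Y>b).\tag{1.4}$$

Whenever $F$ takes the value $\alpha$, one may choose $b=\mathrm{VaR}_\alpha(Y)$.

## 1. PROPERTIES OF CVAR

Three dominance relations occur in the theorem. Each requires $\mathbb E\psi(Y_1)\le\mathbb E\psi(Y_2)$ for all $\psi$ in a given class for which both expectations are finite:

- $Y_1\prec_{SD(1)}Y_2$: the nondecreasing functions;
- $Y_1\prec_{SD(2)}Y_2$: the nondecreasing convex functions;
- $Y_1\prec_{MD(2)}Y_2$: the convex functions.

The function $\psi(y)=y\vee a$ belongs to all three classes, and $\psi(Y)$ is integrable for every cost. So each relation implies the *stop-loss order*

$$Y_1\preceq Y_2\quad:\Longleftrightarrow\quad\mathbb E(Y_1\vee a)\le\mathbb E(Y_2\vee a)\ \text{ for all }a\in\mathbb R.$$

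**Proposition 2.** Let $0<\alpha<1$, and let $Y,Y_1,Y_2$ have integrable positive parts and any joint distribution.

(i) $\mathrm{CVaR}_\alpha(Y+c)=\mathrm{CVaR}_\alpha(Y)+c$ for $c\in\mathbb R$.

(ii) $\mathrm{CVaR}_\alpha(\lambda Y)=\lambda\,\mathrm{CVaR}_\alpha(Y)$ for $\lambda>0$.

(iii) If $Y$ is integrable, with or without a density, then

$$\mathbb E(Y)=(1-\alpha)\,\mathrm{CVaR}_\alpha(Y)-\alpha\,\mathrm{CVaR}_{1-\alpha}(-Y).$$

(iv) For $0<\lambda<1$,

$$\mathrm{CVaR}_\alpha\big(\lambda Y_1+(1-\lambda)Y_2\big)\le\lambda\,\mathrm{CVaR}_\alpha(Y_1)+(1-\lambda)\,\mathrm{CVaR}_\alpha(Y_2).$$

(v) If $Y_1\prec_{SD(1)}Y_2$ or $Y_1\prec_{SD(2)}Y_2$, then $\mathrm{CVaR}_\alpha(Y_1)\le\mathrm{CVaR}_\alpha(Y_2)$.

(vi) If $Y_1\prec_{MD(2)}Y_2$, then $\mathrm{CVaR}_\alpha(Y_1)\le\mathrm{CVaR}_\alpha(Y_2)$.

**Proof.** Let $W=c+\sum_i\lambda_iY_i$ be a finite combination of costs with $c\in\mathbb R$ and $\lambda_i>0$. We claim that

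$$Y\preceq W\quad\Longrightarrow\quad\mathrm{CVaR}_\alpha(Y)\le c+\sum_i\lambda_i\,\mathrm{CVaR}_\alpha(Y_i).\tag{1.5}$$

Take any real numbers $a_i$ and put $a=c+\sum_i\lambda_ia_i$. Both $W$ and $a$ are at most $c+\sum_i\lambda_i(Y_i\vee a_i)$, hence so is $W\vee a$. Thus

$$G_\alpha(Y,a)\le G_\alpha(W,a)\le(1-\alpha)c+\sum_i\lambda_i\,G_\alpha(Y_i,a_i).$$

The left side is at least $(1-\alpha)\,\mathrm{CVaR}_\alpha(Y)$. Taking the infimum over each $a_i$ gives (1.5).

Now (iv) is the case $Y=W=\lambda Y_1+(1-\lambda)Y_2$, and (v) and (vi) are the case $Y=Y_1$, $W=Y_2$. For (i) and (ii), the case $Y=W$ gives "$\le$". Applied to $Y=-c+(Y+c)$ and to $Y=\lambda^{-1}(\lambda Y)$, it gives "$\ge$".

For (iii), subtract $Y+a$ from both arguments of the maximum to get $(Y\vee a)-Y-a=(-a)\vee(-Y)$. Taking expectations and adding $(1-\alpha)a$ yields

$$G_\alpha(Y,a)-\mathbb E(Y)=G_{1-\alpha}(-Y,-a).\tag{1.6}$$

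The infimum over $a$ of this identity is (iii). □

By (i), (ii), (iv) and (v), $\mathrm{CVaR}_\alpha$ is *coherent* in the sense of Artzner, Delbaen, Eber and Heath (1999), with signs adapted to costs. Subadditivity is (1.5) with $Y=W=Y_1+Y_2$. By Proposition 1, all these statements hold equally for *expected shortfall* defined by the integral (1.3).

## 2. RELATIONS TO EARLIER PROOFS

The results above are known, and only the proof is at issue. The closest argument is that of Pflug (2000). It is also the basis of the optimization proof among the seven proofs of subadditivity collected by Embrechts and Wang (2015). Compared with Pflug's argument, the following steps disappear.

- *Attainment of the infimum.* Pflug proves (iv) by inserting optimal thresholds, which rests on his Proposition 1. Here the thresholds are arbitrary, so the proof of Proposition 2 does not depend on Proposition 1.
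- *Tail conditioning.* His proof of (iii) uses (1.4) for both $Y$ and $-Y$, a reflection rule for VaR, and a density. The identity (1.6) replaces all of these, because the two minimization problems differ only by a constant and the substitution $a\mapsto-a$.
- *Separate arguments for the other properties.* They are all instances of (1.5).
- *The case distinction in Proposition 1.* Instead of comparing a minimizer with thresholds on its left and on its right, we bound the objective by its minimal value. The same estimate gives (1.3) for every distribution and identifies all minimizers.

Other proofs of subadditivity start from (1.3) and need an additional construction. Acerbi and Tasche (2002) use tail indicators corrected at an atom. Herdegen and Munari (2023) derive the dual representation, passing from discrete to bounded and then to integrable variables. The survey of Embrechts and Wang also contains proofs by comonotonicity, convex order, discrete approximation and the law of large numbers. None of these tools is needed here.

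The ingredients we keep are classical. That minimizing out a variable preserves convexity is a standard principle, applied to CVaR by Rockafellar and Uryasev (2000, 2002). The estimate in Proposition 1 is Young's inequality for $F$ and $q$, together with its equality case. It underlies the conjugacy results cited in the introduction (see also Gushchin and Borzykh (2017)), and related computations appear in Dhaene et al. (2006) and Föllmer and Schied (2016). Formula (iii) without a density is also known, and is usually derived by splitting $\int_0^1q$ at $\alpha$ and reflecting the quantile function.

For convexity taken alone the gain is small: the inequality behind (1.5) is equivalent to Pflug's, and we only dispense with the minimizers. The simplification we claim concerns the six-part theorem as a whole, which reduces to (1.5) and (1.6) and uses nothing about expectation beyond linearity and monotonicity.
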